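\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\title{Reconstructing pedigrees: a short proof that spanning forest
  sequences can be counted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When sequences evolve on a pedigree by recombination and mutation,
  each site is inherited along a spanning forest. Thatte proved that,
  for sufficiently small crossover probability $p$, the distribution of
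  the extant sequences determines the numbers of certain sequences of
  spanning forests. We give a short proof that uses no estimates: each
  such number is a coefficient of a polynomial, and this polynomial is
  evaluated by observing suitably spaced sites. The proof works for
  every $p\in(0,1)$ other than $1/2$, where the statement is false. As
  an application, we characterise combinatorially when two pedigrees of
  equal size induce the same distribution.
\end{abstract}

\section{Introduction}

A phylogenetic tree assigns one ancestry to all the sites of a sequence
alignment. In a pedigree, each sequence has two parents, and
recombination makes the ancestry change from site to site. The columns
of the alignment are therefore dependent. The {\em identifiability}
problem asks which features of the pedigree are determined by their
joint distribution. We recall the theorem that is the subject of this
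paper, and then the earlier ideas on which our proof draws.

\medskip

\noindent{\em The result of Thatte.} The spanning forests of a pedigree
with $2e$ arcs are the vertices of an $e$-dimensional cube, whose edges
are single recombinations. Label each spanning forest by the undirected
forest through which it connects the extant individuals. Thatte
\cite[Theorem~5.13]{thatte} considered two pedigrees with $2e$ arcs and
a sequence of $m$ labels, consecutive labels being non-isomorphic. He
showed that for each substitution probability $\mu\in(0,1/|\Sigma|)$,
where $\Sigma$ is the alphabet, there is $p_0=p_0(e,m,\mu)>0$ with the
following property. If the crossover probability lies in $(0,p_0)$, and
the pedigrees induce the same distribution on alignments of every
length, then their cubes have equally many walks with the given labels.

His proof, the only one we know of, estimates the probability that long
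blocks of an alignment have prescribed approximate site pattern
frequencies. It uses phylogenetic identifiability, two versions of
Bernstein's inequality and separate bounds for three classes of
recombination histories, and it ends by balancing the block length
against $p$ and an error probability. He asked whether the restriction
on $p$ can be removed, and whether there is a converse
\cite[Section~6]{thatte}. For a diploid model without mutations,
Kirkpatrick \cite{kirkpatrick} studied the related question of when two
pedigrees have equal likelihoods at all recombination rates.

\medskip

\noindent{\em Results on trees, mixtures and sceneries.}
Zarecki{\u\i} \cite{zar} showed that the distances between the leaves of
a tree determine the tree. The description of recombination as a random
walk on a cube goes back to Donnelly \cite{donnelly}, and the associated
hidden Markov model to Lander and Green \cite{lg}. Multiplying
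conditionally independent observations to obtain polynomials in a hidden
parameter is the classical method of moments for mixtures; see, for
example, \cite{teicher}. Matzinger and Lember \cite{ml} recovered a
labelling of a cycle, seen along a random walk, from correlations at
varying time gaps, and Finucane, Tamuz and Yaari \cite{fty} extended
this to finite abelian groups. That theorem assumes directly observed
labels and a step distribution with distinct Fourier coefficients.
Neither assumption holds here, but we use the same device of varying the
gaps.

\medskip

Our proof replaces the estimates of \cite{thatte} by one exact identity.
Skipping sites changes the effective crossover probability, and it can
be changed separately in each gap. Thus a single value of $p$ gives us
the values of a generating polynomial on a whole grid, and hence its
coefficients. The required number of walks is one of these coefficients.
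Beyond elementary probability, we use only the fact that a polynomial of
degree at most $e$ is determined by $e+1$ values. The result,
Theorem~\ref{thm-main}, contains Thatte's theorem with $p_0=1/2$. It
also allows consecutive labels to be isomorphic, and needs alignments of
only one explicit length.

Sections~\ref{sec-prelim} and~\ref{sec-model} set out the definitions
and the model, both taken from \cite{thatte}. Section~\ref{sec-count}
contains the proof, followed by a converse and by an example showing
that $p=1/2$ must be excluded. Section~\ref{sec-open} lists some
remaining questions.

\section{Pedigrees, alignments and forest sequences}\label{sec-prelim}

We write $[n]:=\{1,\ldots,n\}$. Throughout, $X$ is a nonempty finite
set, $\Sigma$ is an alphabet of $q\geq2$ letters, and all graphs are
finite.

\begin{defn}[{\bf Pedigrees and alignments}]
  A {\em pedigree} is an acyclic directed graph whose in-degrees are all
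  0 or 2, and whose vertices of out-degree 0, the {\em extant} vertices,
  form the set $X$. Vertices of in-degree 0 are {\em founders}. A {\em
  character} is an element of $\Sigma^X$, and an {\em alignment} of
  length $L$ is a sequence of $L$ characters, indexed by {\em sites}.
\end{defn}

\begin{defn}[{\bf Spanning forests}]
  Let $P$ be a pedigree with $2e$ arcs, and so with $e$ non-founders. A
  {\em spanning forest} of $P$ retains all vertices and exactly one of
  the two arcs entering each non-founder. The $2^e$ spanning forests
  form the set $\mcg_P$. For $G,H\in\mcg_P$, the {\em number of
  recombinations} $r(G,H)\in\{0,\ldots,e\}$ is the number of
  non-founders at which $G$ and $H$ retain different arcs.
\end{defn}

\begin{defn}[{\bf $X$-forests}]
  An (undirected) {\em $X$-forest} is a forest in which the vertices of
  degree at most 1 are exactly those of $X$. We write $T\cong T'$ if
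  some isomorphism from $T$ to $T'$ fixes $X$ pointwise. The $X$-forest
  $T_u(G)$ of a spanning forest $G$ consists of $X$ and all paths of $G$
  between vertices of $X$, directions being ignored. The distance
  $d_T(x,y)$ is the number of edges on the path from $x$ to $y$ in $T$,
  or $\infty$ if there is no such path. We abbreviate $d_{T_u(G)}$ to
  $d_G$.
\end{defn}

\begin{defn}[{\bf The invariants}]
  For a sequence $\bT=(T_1,\ldots,T_m)$ of $X$-forests, $n(\bG>\bT:P)$
  is the number of sequences $(G_1,\ldots,G_m)\in\mcg_P^m$ with
  $T_u(G_i)\cong T_i$ for $i\in[m]$ and $r(G_i,G_{i+1})=1$ for
  $i\in[m-1]$.
\end{defn}

\section{Model RM and the identifiability problem}\label{sec-model}

\noindent{\em Model $RM(p,\mu)$:} Let $p\in(0,1)$ and $\mu\in(0,1/q)$.
Each non-founder selects one of its two parents uniformly at site 1, and
switches to the other parent with probability $p$ from each site to the
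next. At each site, every founder receives a uniform letter. Every
non-founder receives the letter of its selected parent, except that this
letter mutates to each of the other $q-1$ letters with probability
$\mu$. All these random choices are independent.

The parents selected at site $s$ form a spanning forest $\Gamma_s$, and
the letters on $X$ form a character $C_s$. Given
$\Gamma_1,\Gamma_2,\ldots$, the characters are independent, and the law
of $C_s$ depends only on $\Gamma_s$. For $f:\Sigma^X\to\rr$ and
$G\in\mcg_P$, we put
\[
  \bar f(G):=\ee[f(C_s)\mid\Gamma_s=G],
\]
which does not depend on $s$.

\begin{problem}
  Given $e$, $p$ and $\mu$, does the distribution of the alignment
  $(C_1,\ldots,C_L)$, for large enough $L$, determine $n(\bG>\bT:P)$?
\end{problem}

We need two standard formulas.

\medskip

\noindent{\em Recombination.} A non-founder selects different parents at
sites $s$ and $s+k$ when it switches an odd number of times between
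them. This has probability $p_k:=(1-(1-2p)^k)/2$, the discrete form of
Haldane's map function \cite{haldane}. Hence the Markov chain
$(\Gamma_s)$, which starts from the uniform distribution, satisfies
\begin{equation}\label{eq-rec}
  \Pr\{\Gamma_{s+k}=H\mid\Gamma_s=G\}=(1-p_k)^e\,\tau_k^{\,r(G,H)},
  \qquad \tau_k:=\frac{p_k}{1-p_k}.
\end{equation}
If $p\neq1/2$, then $0<|1-2p|<1$, so the numbers $\tau_1,\tau_2,\ldots$
are distinct.

\medskip

\noindent{\em Mutation.} Put $\theta:=1-q\mu\in(0,1)$ and
$\theta^\infty:=0$. The mutation rule amounts to copying the parent's
letter with probability $\theta$, and otherwise drawing a fresh uniform
letter. So, given $\Gamma_s=G$, we may generate $C_s$ by keeping each
edge of $T_u(G)$ independently with probability $\theta$, and giving
independent uniform letters to the resulting components. Two extant
vertices $x,y$ stay connected with probability $\theta^{d_G(x,y)}$; if
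they do not, their letters agree with probability $1/q$. Let $z_{xy}(C)$
be $1$ if $C(x)=C(y)$, and $-1/(q-1)$ otherwise. Then
\begin{equation}\label{eq-mut}
  \bar z_{xy}(G)=\theta^{d_G(x,y)}.
\end{equation}

\section{Counting forest sequences under Model RM}\label{sec-count}

We first construct a test, spread over $N$ sites, that recognises a
given $X$-forest in expectation if these sites share a spanning forest.
We then place $m$ such tests in a row, and record in a polynomial the
number of recombinations between each two consecutive tested sites. One
monomial selects the histories with no recombination within a test and
one recombination between consecutive tests.

\subsection{Identifiability results for $X$-forests}

\begin{lemma}[Zarecki{\u\i} \cite{zar}]\label{lem-dist}
  An $X$-forest $T$ is determined up to isomorphism by the distances
  $d_T(x,y)$, $x,y\in X$.
\end{lemma}

\begin{proof}
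  Every component meets $X$, and the finite distances show which
  vertices of $X$ share a component. So assume that $T$ is a tree, and
  fix $o\in X$. For $x\in X$ and $0\leq i\leq d_T(o,x)$, give the name
  $(x,i)$ to the vertex at distance $i$ from $o$ on the path to $x$.
  Every vertex gets a name, $x$ is named $(x,d_T(o,x))$, and the edges
  are the pairs $\{(x,i),(x,i+1)\}$. Finally, $(x,i)$ and $(y,j)$ name
  the same vertex exactly when
  $i=j\leq(d_T(o,x)+d_T(o,y)-d_T(x,y))/2$. This describes $T$ by its
  distances alone.
\end{proof}

\begin{lemma}\label{lem-test}
  Let $N:=(e+1)|X|^2$. For each $X$-forest $T$, there are functions
  $f_1,\ldots,f_N:\Sigma^X\to\rr$ such that, for every spanning forest
  $G$ of every pedigree with $2e$ arcs,
  \[
    \prod_{j=1}^N\bar f_j(G)=
    \begin{cases}
      1&\text{if }T_u(G)\cong T,\\
      0&\text{otherwise.}
    \end{cases}
  \]
\end{lemma}

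\begin{proof}
  For each pair of distinct $x,y\in X$ and each $d\in[e]\cup\{\infty\}$
  other than $d_T(x,y)$, take the function
  \[
    f:=\frac{z_{xy}-\theta^{d}}{\theta^{d_T(x,y)}-\theta^{d}}.
  \]
  Add copies of the constant function 1 to make $N$ functions in all. If
  $T_u(G)\cong T$, then every $\bar f(G)$ equals 1, by (\ref{eq-mut}).
  Otherwise Lemma~\ref{lem-dist} gives a pair with
  $d:=d_G(x,y)\neq d_T(x,y)$. Here $d\in[e]\cup\{\infty\}$, since $G$
  has $e$ arcs, and the corresponding function has $\bar f(G)=0$.
\end{proof}

\subsection{The main result}

\begin{thm}\label{thm-main}
  Let $P$ and $Q$ be pedigrees with $2e$ arcs each, and let
  $\bT=(T_1,\ldots,T_m)$ be a sequence of $X$-forests. Let
  $\mu\in(0,1/|\Sigma|)$ and $p\in(0,1)\setminus\{1/2\}$. If $P$ and $Q$
  induce the same distribution under $RM(p,\mu)$ on alignments of length
  $L:=m(e+1)^2|X|^2$, then $n(\bG>\bT:P)=n(\bG>\bT:Q)$.
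\end{thm}

\begin{proof}
  Put $\ell:=mN$. Let $f_1,\ldots,f_\ell$ consist of $m$ consecutive
  blocks, the $i$-th block being the $N$ functions given by
  Lemma~\ref{lem-test} for $T_i$. Define
  \[
    F_P(t_1,\ldots,t_{\ell-1}):=\sum_{G_1,\ldots,G_\ell\in\mcg_P}\;
    \prod_{j=1}^{\ell}\bar f_j(G_j)\;
    \prod_{j=1}^{\ell-1}t_j^{\,r(G_j,G_{j+1})},
  \]
  and define $F_Q$ likewise, with the same functions. These polynomials
  have degree at most $e$ in each variable.

  A sequence $(G_1,\ldots,G_\ell)$ gives the monomial
  $t_Nt_{2N}\cdots t_{(m-1)N}$ (which is 1 if $m=1$) exactly when it is
  constant on each block and has one recombination between consecutive
  blocks. By Lemma~\ref{lem-test}, such a sequence contributes 1 if its
  forest $G$ on the $i$-th block satisfies $T_u(G)\cong T_i$ for every
  $i$, and 0 otherwise. So the coefficient of this monomial is
  $n(\bG>\bT:P)$ in $F_P$, and $n(\bG>\bT:Q)$ in $F_Q$. It remains to
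  show that $F_P=F_Q$.

  Choose any gaps $k_1,\ldots,k_{\ell-1}\in[e+1]$, and consider the
  sites $s_1:=1$ and $s_{j+1}:=s_j+k_j$. They are all at most
  $\ell(e+1)=L$. Conditioning on the spanning forests at these sites and
  using (\ref{eq-rec}), we have, on the pedigree $P$,
  \begin{equation}\label{eq-key}
    \ee\Bigl[\,\prod_{j=1}^{\ell}f_j(C_{s_j})\Bigr]
    =2^{-e}\Bigl(\,\prod_{j=1}^{\ell-1}(1-p_{k_j})^e\Bigr)
    F_P(\tau_{k_1},\ldots,\tau_{k_{\ell-1}}).
  \end{equation}
  The same identity holds for $Q$. The left sides are equal by
  hypothesis, and the factor in front of the polynomial is nonzero.
  Hence $F_P-F_Q$ vanishes on
  $\{\tau_1,\ldots,\tau_{e+1}\}^{\ell-1}$. A polynomial in one variable
  of degree at most $e$ with $e+1$ distinct roots is zero. Applying this
  to each variable in turn gives $F_P=F_Q$.
\end{proof}

In particular, \cite[Theorem~5.13]{thatte} holds with $p_0=1/2$ for all
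$e$, $m$ and $\mu$.

\subsection{Applications}

The following two results are complements to the theorem, and are not
needed for its proof. The first is a converse of the kind requested in
\cite[Section~6]{thatte}.

\begin{cor}\label{cor-converse}
  Let $P,Q,p,\mu$ be as in Theorem~\ref{thm-main}. Then $P$ and $Q$
  induce the same distribution on alignments of every length if and only
  if $n(\bG>\bT:P)=n(\bG>\bT:Q)$ for all finite sequences $\bT$ of
  $X$-forests, isomorphic consecutive terms being allowed. In
  particular, whether $P$ and $Q$ can be distinguished does not depend
  on the choice of such $p$ and $\mu$, or on $\Sigma$.
\end{cor}

\begin{proof}
  One direction is Theorem~\ref{thm-main}. For the other, we use
  matrices indexed by $\mcg_P$, and call a coefficient {\em universal}
  if it is the same for all pedigrees with $2e$ arcs. Let $A_i$ be the
  0--1 matrix of the relation $r(G,H)=i$. Counting neighbours in the
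  cube gives
  \[
    A_1A_i=(i+1)A_{i+1}+(e-i+1)A_{i-1}\qquad(1\leq i<e).
  \]
  So the transition matrix $M=\sum_i p^i(1-p)^{e-i}A_i$ is a polynomial
  in $A_1$ with universal coefficients. Let $T$ range over the finitely
  many isomorphism types of $X$-forests with at most $e$ edges, and let
  $D_T$ be the diagonal 0--1 matrix that indicates $T_u(G)\cong T$. For
  a character $c$, let $B_c$ be diagonal with entries
  $\Pr\{C_s=c\mid\Gamma_s=G\}$. These entries depend only on the type of
  $T_u(G)$, so $B_c$ is a universal linear combination of the $D_T$.

  With $\one$ the all-ones vector, the alignment $(c_1,\ldots,c_L)$ has
  probability $2^{-e}\one^{\top}B_{c_1}MB_{c_2}\cdots MB_{c_L}\one$.
  Expand this in $A_1$ and the $D_T$. Insert $I=\sum_TD_T$ between
  adjacent factors $A_1$, and simplify by $D_T^2=D_T$ and $D_SD_T=0$ for
  $S\not\cong T$. The result is a universal linear combination of the
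  numbers
  \[
    \one^{\top}D_{T_1}A_1D_{T_2}\cdots A_1D_{T_m}\one=n(\bG>\bT:P).
    \qedhere
  \]
\end{proof}

\begin{prop}\label{prop-half}
  Theorem~\ref{thm-main} fails at $p=1/2$, even if the distributions
  agree for every length and consecutive terms of $\bT$ are
  non-isomorphic.
\end{prop}

\begin{proof}
  We use Thatte's pedigrees $P_1$ and $Q_1$, and verify the counts of
  \cite[Corollary~5.16]{thatte}. Both have $X=\{1,2\}$, founders
  $a,b,c,d$, and four further vertices, namely two parents for each
  extant vertex. The parents of 1 have the parent pairs $\{a,b\}$ and
  $\{c,d\}$. The parents of 2 have the same pairs in $P_1$, and the
  pairs $\{a,c\}$ and $\{b,d\}$ in $Q_1$.

  A spanning forest consists of three choices on the side of 1 and three
  on the side of 2. Each triple leads from its extant vertex to a
  founder, and on each side two triples lead to any given founder. The
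  $X$-forest is a path $T$ of length 4 if both sides lead to the same
  founder, and the edgeless forest $S$ otherwise. When $p=1/2$, the
  $\Gamma_s$ are independent and uniform, and $T$ has probability $1/4$
  in both pedigrees. So the distributions of alignments agree.

  Now take $\bT=(T,S,T)$, and let $w$ and $w'$ be the common founders in
  $G_1$ and $G_3$. If $w=w'$, there are 16 choices for $G_1$ and four
  recombinations that break its path, and the second recombination must
  undo the first. This gives 64 sequences. If $w\neq w'$, there is one
  recombination on each side, in either order. On a given side, the
  initial triple and the recombination can be chosen in two ways if
  $\{w,w'\}$ is a parent pair on that side, and in one way otherwise.
  Summing over the two orders, the four values of $w$ and the three
  values of $w'$, we obtain
  \begin{align*}
    n(\bG>\bT:P_1)&=64+2\cdot4\,(4+1+1)=112,\\
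    n(\bG>\bT:Q_1)&=64+2\cdot4\,(2+2+1)=104.\qedhere
  \end{align*}
\end{proof}

\section{Discussion and open questions}\label{sec-open}

The proof does not require recombinations to be rare. It requires only
that different gaps give different crossover probabilities, and this
fails precisely when the sites are independent. We leave the following
questions open.

\medskip

\noindent{\em The strength of the invariants:} For pedigrees of a given
size, Corollary~\ref{cor-converse} makes identifiability under Model RM
a combinatorial question. In which classes of pedigrees do the numbers
$n(\bG>\bT:P)$ determine $P$? Does the corollary remain true if only
sequences with non-isomorphic consecutive terms are used?

\medskip

\noindent{\em Estimation from data:} The length $L$ in
Theorem~\ref{thm-main} concerns the exact distribution, and is not a
sample size. The interpolation may greatly amplify sampling error, for
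instance when $p$ is near $1/2$ or $\theta$ is small. How much data is
needed to recover $n(\bG>\bT:P)$ with high probability?

\section*{Nomenclature}

\begin{tabular}{ll}
  $X$, $\Sigma$, $q$ & extant vertices, alphabet, size of the alphabet\\
  $e$, $\mcg_P$ & number of non-founders, set of spanning forests\\
  $r(G,H)$ & number of recombinations between $G$ and $H$\\
  $T_u(G)$, $d_G$ & the $X$-forest of $G$, and distance in it\\
  $n(\bG>\bT:P)$ & number of walks on the cube $\mcg_P$ labelled by $\bT$\\
  $\Gamma_s$, $C_s$ & spanning forest and character at site $s$\\
  $p_k$, $\tau_k$ & probability and odds of a change of parent over a gap $k$\\
  $\mu$, $\theta$ & substitution probability, and $1-q\mu$\\
  $\bar f(G)$ & mean of $f(C_s)$ given $\Gamma_s=G$
\end{tabular}

\end{document}
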